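\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\newcommand{\vote}{\mathsf{vote}}

\title{Nearly Popular Matchings with Prescribed Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}
Let $G$ be a bipartite graph with $m$ edges and strict preference lists, in which $k$ edges are prescribed, each as forced or forbidden. Cseh and Kavitha proved that an edge of a popular matching always lies in a stable or a dominant matching, which settles the case of one forced edge in linear time. For $k=2$ it is NP-hard to decide whether a popular matching obeys the prescription. We extend their theorem to every $k$ by measuring the largest margin by which a matching loses an election. If a popular matching, or even a popular lottery over matchings, obeys the prescription, then some matching of margin at most $2\lfloor k/2\rfloor$ obeys it and is stable or dominant in the remaining graph. We find one in $O(km)$ time. The bound is optimal for every $k$: it is attained under the lottery hypothesis, and beating it is NP-hard even when a popular matching obeys the prescription. Without either hypothesis we obtain margin at most $k+6\,\mathrm{OPT}$ in polynomial time.
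\end{abstract}

\section{Introduction}

Let $G=(A\cup B,E)$ be a bipartite graph with $m$ edges and no isolated vertices, in which every vertex ranks its neighbors strictly. We call the vertices of $A$ men and those of $B$ women, and write $V=A\cup B$. A \emph{prescription} consists of a matching $F^+$ of forced edges and a set $F^-\subseteq E\setminus F^+$ of forbidden edges. Its size is $k=|F^+|+|F^-|\ge1$. A matching \emph{obeys} it if it contains $F^+$ and avoids $F^-$. We look for an obeying matching that does as well as possible in a vote among the vertices.

A vertex compares two matchings by its partners in them, and likes being unmatched least. Let $\Delta(N,M)$ be the number of vertices that prefer $N$ to $M$ minus the number that prefer $M$ to $N$.

\begin{definition}
The (unpopularity) \emph{margin} of $M$ is $\mu(M)=\max_N\Delta(N,M)$. The matching $M$ is \emph{popular} if $\mu(M)=0$. It is \emph{dominant} if, in addition, $\Delta(N,M)<0$ whenever $|N|>|M|$. It is \emph{stable} if no edge \emph{blocks} it, that is, no two neighbors prefer each other to their assignments in $M$.
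\end{definition}

A \emph{mixed matching} $x$ is a probability distribution over matchings. We put $\Delta(N,x)=\mathbb{E}_{M\sim x}\Delta(N,M)$ and $\mu(x)=\max_N\Delta(N,x)$, and call $x$ popular if $\mu(x)=0$. It obeys a prescription if every matching in its support does. Matchings are special cases of mixed matchings.

The main theorem of Cseh and Kavitha~\cite{CK} says that every edge of a popular matching belongs to a stable matching or to a dominant matching. They deduced a linear time algorithm for one forced edge and asked about $k\ge2$ forced edges.

Their statement fails for two edges. Take the path $b_2,a_1,b_1,a_2$ in which $a_1$ and $b_1$ rank each other first. Its only stable matching is $\{(a_1,b_1)\}$ and its only dominant matching is $\{(a_1,b_2),(a_2,b_1)\}$. In two disjoint copies of this path, force $(a_1,b_1)$ in one copy and $(a_1,b_2)$ in the other. A popular matching contains both edges, but no stable or dominant matching does. In fact, deciding whether a popular matching contains two given edges is NP-complete~\cite{FKPZ}.

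So an efficient algorithm that honors the whole prescription must give up some popularity, unless $\mathrm{P}=\mathrm{NP}$. We determine how much. Let $U$ be the set of endpoints of $F^+$, and let $H$ be the graph obtained from $G$ by deleting the vertices of $U$ and the edges of $F^-$. Adding an arbitrary stable matching of $H$ to $F^+$ gives margin at most $4k$. The right bound turns out to be $2\lfloor k/2\rfloor$.

\subsubsection{Our contribution.}
The main result is the following.

\begin{theorem}\label{thm:main}
Suppose that some popular mixed matching obeys a prescription of size $k$. Then there are a stable matching $S$ of $H$, a dominant matching $D$ of $H$, and even integers $c_0,c_1\ge0$ such that
\[
\mu(F^+\cup S)\le c_0,\qquad \mu(F^+\cup D)\le c_1,\qquad c_0+c_1\le 2k .
\]
In particular, one of these two matchings has margin at most $2\lfloor k/2\rfloor$. Moreover, if $c_0=0$ then $F^+\cup S$ is stable in $G$, and if $c_1=0$ then $F^+\cup D$ is dominant in $G$.
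\end{theorem}

For $k=1$, one of $c_0,c_1$ is zero. Thus Theorem~\ref{thm:main} contains the theorem of Cseh and Kavitha and its analogue for a forbidden edge~\cite{FKPZ}, both under a weaker hypothesis. The linear time algorithm extends as well.

\begin{theorem}\label{thm:alg}
Given a prescription of size $k$, in $O(km)$ time we can either find an obeying matching of margin at most $2\lfloor k/2\rfloor$, or correctly report that no popular mixed matching obeys the prescription.
\end{theorem}

The bound on the margin cannot be lowered for any $k$.

\begin{theorem}\label{thm:lower}
Fix $k\ge2$ and consider prescriptions consisting of $k$ forced edges.
\begin{enumerate}
\item[(a)] There is an instance in which a popular mixed matching obeys the prescription, but every obeying matching has margin at least $2\lfloor k/2\rfloor$.
\item[(b)] It is NP-hard to distinguish instances in which a popular matching obeys the prescription from instances in which every obeying matching has margin at least $2\lfloor k/2\rfloor$.
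\end{enumerate}
\end{theorem}

Our last result needs no hypothesis on the prescription. Let $\gamma$ be the least margin of an obeying mixed matching. This is at most $\mathrm{OPT}$, the least margin of an obeying matching.

\begin{theorem}\label{thm:robust}
For every prescription of size $k$, an obeying matching of margin at most $k+6\gamma$ can be found in polynomial time.
\end{theorem}

The proof in~\cite{CK} splits a popular matching into a stable part and a dominant part. We instead round a dual certificate twice, once to even and once to odd integers. The main step is Lemma~\ref{lem:near}. It shows that a popular mixed matching can be replaced by a stable matching, and also by a dominant one, while giving up little in each dual constraint that involves the prescription. Each prescribed edge then costs at most two votes in the two roundings together.

\subsubsection{Related results.}
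The closest work is that of Faenza, Kavitha, Powers and Zhang~\cite{FKPZ} and of Faenza and Kavitha~\cite{FK}. The former proves the hardness for two edges, which separates margin $0$ from margin at least $1$. Theorem~\ref{thm:lower}(b) widens this gap as far as possible. The latter finds a matching that costs no more than any popular mixed matching and never loses by a ratio of votes above $2$. With cost $-1$ on $F^+$ and $1$ on $F^-$, this gives an obeying matching under the hypothesis of Theorem~\ref{thm:main}. That guarantee and ours are incomparable. A bound on the ratio does not bound the margin in terms of $k$ and does not give popularity for $k=1$, while we do not bound the ratio.

Chatterjee and Nimbhorkar~\cite{CN} extended the one-edge theorem to instances with critical vertices on one side. Cseh and Manlove~\cite{CM} studied the corresponding relaxation of stability, in which a prescription must be obeyed with few blocking edges. The margin was introduced by McCutchen~\cite{McC}.

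We use several known tools. Mixed matchings and their dual certificates come from~\cite{KMN,Kav16}. The parity of these certificates is used in~\cite{FKPZ,CFKP}, and~\cite{CFKP} analyzes the transformations of~\cite{CK} by means of certificates. The two-level instance is from~\cite{Kav14,CK}, and we use it in the form given in~\cite{FKPZ}. The double count in Lemma~\ref{lem:near} rests on the self-duality observed by Huang and Kavitha~\cite{HK}. Optimizing over stable matchings by a minimum cut is due to Irving, Leather and Gusfield~\cite{ILG}. Four-cycle gadgets, and truth values encoded by parity, appear in the reductions of~\cite{FKPZ,CFKP}.

\paragraph{Organization of the paper.}
Section~\ref{sec:wit} recalls the dual description of the margin. Section~\ref{sec:round} proves Theorems~\ref{thm:main} and~\ref{thm:robust}. Section~\ref{sec:alg} gives the $O(km)$ algorithm, and Section~\ref{sec:lower} the lower bounds.

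\section{A characterization of the margin}\label{sec:wit}

Write $M(w)$ for the partner of $w$ in $M$, with $M(w)=\bot$ if $w$ is unmatched. For $y,z$ among the neighbors of $w$ and $\bot$, let $\vote_w(y,z)$ be $1$ if $w$ prefers $y$, $-1$ if $w$ prefers $z$, and $0$ if $y=z$. For a mixed matching $x$, put $\vote_w(y,x)=\mathbb{E}_{M\sim x}\vote_w(y,M(w))$. For a vector $\alpha$ and a set $X$ of vertices, $\alpha(X)$ denotes $\sum_{w\in X}\alpha_w$.

\begin{definition}
Given $x$ and $\alpha\in\mathbb{R}^V$, the \emph{reserve} of $w$ for $y$ is $r_w(y)=\alpha_w-\vote_w(y,x)$. The vector $\alpha$ is a \emph{witness} of $x$ if
\begin{equation}\label{eq:wit}
r_w(\bot)\ge0\quad(w\in V),\qquad r_a(b)+r_b(a)\ge0\quad((a,b)\in E).
\end{equation}
\end{definition}

A witness has $\alpha_w\ge-1$ for all $w$, so all its reserves are at least $-2$. For every matching $N$, summing (\ref{eq:wit}) over the edges of $N$ and the vertices left unmatched by $N$ gives
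\begin{equation}\label{eq:sum}
\alpha(V)-\Delta(N,x)=\sum_{w\in V}r_w(N(w))\ge0 .
\end{equation}

\begin{lemma}[see \cite{KMN,Kav16}]\label{lem:dual}
\begin{enumerate}
\item[(i)] The margin $\mu(x)$ is the minimum of $\alpha(V)$ over all witnesses of $x$. If $x$ is a matching, an integral witness attains the minimum.
\item[(ii)] If no matching in the support of $x$ has an edge leaving $X\subseteq V$, then $\alpha(X)\ge0$ for every witness $\alpha$ of $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give the edge $(a,b)$ the weight $\vote_a(b,x)+\vote_b(a,x)-\vote_a(\bot,x)-\vote_b(\bot,x)$. Then $\Delta(N,x)$ is the weight of $N$ plus $\sum_w\vote_w(\bot,x)$. Condition (\ref{eq:wit}) says that the numbers $r_w(\bot)$ are feasible for the dual of the maximum weight matching problem. So (i) is Egerv\'ary's theorem.

For (ii), every $N$ in the support satisfies $\sum_{w\in X}r_w(N(w))\ge0$. Average over $N\sim x$. The votes cancel by antisymmetry, leaving $\alpha(X)\ge0$. \qed
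\end{proof}

\section{Stable and dominant completions}\label{sec:round}

A forbidden edge that meets $U$ is avoided by every matching containing $F^+$. We drop such edges from $F^-$, which leaves $H$ unchanged and does not increase $k$. Every edge of $G$ now lies in $H$, lies in $F^-$, or meets $U$, and these cases are exclusive.

Let $p\in\{0,1\}$, and define the sets of \emph{levels} $L_0=\{0\}$ and $L_1=\{-1,1\}$. A vertex $w$ of $H$ orders all pairs $(y,\lambda)$, where $y$ is a neighbor of $w$ \emph{in $G$} and $\lambda\in L_p$. A higher level is better, and within a level $w$ follows its original list. We put a symbol $\top$ above all pairs and $\bot$ below them. The pairs and the two symbols are the \emph{positions} of $w$.

The instance $H_p$ has the vertices of $H$ and one copy of each edge $(a,b)$ of $H$ for each $\lambda\in L_p$. The man $a$ ranks this copy as $(b,\lambda)$, and the woman $b$ ranks it as $(a,-\lambda)$. Thus $H_0$ is $H$, and $H_1$ is the two-level instance. We use the same letter for a matching of $H_p$ and its image in $H$. The Gale--Shapley algorithm~\cite{GS} finds a stable matching also when there are parallel edges.

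If $w$ has position $\pi_w$, its \emph{score} for a neighbor $y$ in $G$ is
\[
s_w(y)=-1-p+2\,\bigl|\{\lambda\in L_p:\ w\text{ strictly prefers }\pi_w\text{ to }(y,\lambda)\}\bigr| .
\]
This number lies in $[-1-p,\,1+p]$ and has the parity of $p+1$. Directly from the definition,
\begin{equation}\label{eq:score}
s_w(y)=\begin{cases}
\lambda-\vote_w(y,z)&\text{if }\pi_w=(z,\lambda)\text{ and }y\ne z,\\
-1-p&\text{if }\pi_w=\bot,\\
1+p&\text{if }\pi_w=\top.
\end{cases}
\end{equation}
Suppose that each of the $p+1$ copies of an edge $(a,b)$ of $H$ is strictly below the position of at least one endpoint. Then the two sets counted in $s_a(b)$ and $s_b(a)$ have at least $p+1$ elements together, and so
\begin{equation}\label{eq:cover}
s_a(b)+s_b(a)\ge0 .
\end{equation}

\begin{definition}
A \emph{$p$-solution} consists of a set $Z\subseteq V(H)$, a stable matching $N$ of $H_p-Z$, and an integer $\beta_u\ge-1$ of parity $p$ for each $u\in U$. Vertices of $Z$ have position $\top$, and the other vertices of $H$ have their positions in $N$. For $u\in U$ we define $s_u(y)=\beta_u-\vote_u(y,F^+(u))$. We require (\ref{eq:cover}) for every edge that meets $U$, including the edges of $F^+$. The \emph{cost} of the solution is
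\[
c=\beta(U)+\sum_{(a,b)\in F^-}\max\{0,\,-s_a(b)-s_b(a)\}+(2+p)|Z| .
\]
The term of a forbidden edge in this sum is its \emph{deficit}. The solution is \emph{simple} if $Z=\emptyset$ and $\beta_u\in\{-p,2-p\}$ for all $u\in U$.
\end{definition}

The sum $s_a(b)+s_b(a)$ is always even. Indeed, both scores have parity $p$ on a forced edge and parity $p+1$ on any other edge.

\begin{lemma}\label{lem:cost}
For a $p$-solution of cost $c$, the matching $M=F^+\cup N$ obeys the prescription and has $\mu(M)\le c$. If $Z=\emptyset$, then $c$ is even and $N$ is stable ($p=0$) or dominant ($p=1$) in $H$. If also $c=0$, then $M$ is stable ($p=0$) or dominant ($p=1$) in $G$.
\end{lemma}

\begin{proof}
Clearly $M$ obeys the prescription. Extend $\beta$ to $V$: a vertex matched in $N$ gets its level, a vertex of $Z$ gets $2+p$, and every other vertex of $H$ gets $0$. Let $r$ denote the reserves of $\beta$ with respect to $M$. Then $r_w(\bot)\ge0$ for all $w$, and the two reserves on an edge of $N$ add up to $0$.

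On every other edge we have $r_w(y)\ge s_w(y)$ at both ends, by (\ref{eq:score}) and the definition of the scores on $U$. Inequality (\ref{eq:cover}) holds for the edges of $H$ outside $N$, because $N$ is stable in $H_p-Z$ and the vertices of $Z$ have position $\top$. It holds by assumption for the edges that meet $U$. Hence adding the deficit of each forbidden edge to one of its endpoints turns $\beta$ into a witness. Its total is $c$, so $\mu(M)\le c$.

Let $Z=\emptyset$. Each deficit is even, and $\beta(U)$ is the sum of the even nonnegative numbers $\beta_u+\beta_v$ over $(u,v)\in F^+$. So $c$ is even. If $c=0$, then all deficits vanish and $\beta$ itself is a witness of total $0$.
\begin{itemize}
\item For $p=0$ we have $\beta\ge0$, hence $\beta=0$, and (\ref{eq:wit}) excludes blocking edges.
\item For $p=1$, any matching $M'$ larger than $M$ has an edge joining a vertex $w$ unmatched in $M$ to some $y$. There $r_w(y)=s_w(y)+1$, so $r_w(y)+r_y(w)\ge1$. Now (\ref{eq:sum}) gives $\Delta(M',M)\le-1$, so $M$ is dominant.
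\end{itemize}
The same argument inside $H$, with no prescribed edges, shows that $N$ is stable or dominant in $H$ whenever $Z=\emptyset$. \qed
\end{proof}

For example, any stable matching of $H$, with $Z=\emptyset$ and $\beta_u=2$ on $U$, is a $0$-solution of cost at most $4k$.

\subsection{Rounding a mixed matching}

Fix an obeying mixed matching $x$ and a witness $\alpha$ of $x$, with reserves $r$. Put
\[
\delta=5/12,\qquad \hat r_w(y)=\min\{r_w(y),2\}.
\]
Since all reserves are at least $-2$, every edge still satisfies
\begin{equation}\label{eq:hat}
\hat r_a(b)+\hat r_b(a)\ge0 .
\end{equation}
An \emph{outer neighbor} of $w\in V(H)$ is a vertex adjacent to $w$ in $G$ but not in $H$.

\begin{lemma}\label{lem:near}
For each $p\in\{0,1\}$ we can find in polynomial time a set $Z\subseteq V(H)$ with $|Z|\le\alpha(V(H))/\delta$ and a stable matching $N$ of $H_p-Z$ such that
\begin{equation}\label{eq:near}
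s_w(y)>\hat r_w(y)-1-\delta
\end{equation}
for every $w\in V(H)$ and every outer neighbor $y$ of $w$. Here the vertices of $Z$ have position $\top$.
\end{lemma}

\begin{proof}
Call $(y,\lambda)$ a \emph{demand} of $w$ if $y$ is an outer neighbor of $w$, $\lambda\in L_p$, and $\lambda\le r_w(y)-\delta$. For each $w$ that has a demand, add to $H_p$ a new vertex adjacent only to $w$, which $w$ ranks in the place of its best demand. Let $N^*$ be a stable matching of the enlarged instance. Let $Z$ be the set of vertices of $H$ matched to new vertices, and let $N$ be the rest of $N^*$. Then $N$ is stable in $H_p-Z$. A vertex outside $Z$ strictly prefers its position to each of its demands, since otherwise the edge to its new neighbor would block $N^*$.

\smallskip
\noindent\emph{The scores.} For $w\in Z$, inequality (\ref{eq:near}) follows from $\hat r_w(y)\le2$. Let $w\notin Z$, and let $\lambda$ be the largest integer of parity $p$ with $\lambda\le\hat r_w(y)-\delta$. Then $\lambda\le p$ and $\lambda+1>\hat r_w(y)-1-\delta$, so it suffices to show $s_w(y)\ge\lambda+1$. This is immediate if $\lambda\le-p-2$. Otherwise $\lambda\in L_p$, and $(y,\lambda')$ is a demand for each of the $(\lambda+p)/2+1$ levels $\lambda'\le\lambda$. Thus $s_w(y)\ge-1-p+(\lambda+p+2)=\lambda+1$.

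\smallskip
\noindent\emph{The size of $Z$.} For this part of the proof, give each $w\in Z$ its best demand as its position. For $w\in V(H)$, let $(y_w,\lambda_w)$ be its position, with $y_w=\bot$ and $\lambda_w=0$ if $w$ is unmatched in $N^*$. We bound
\[
T=\sum_{w\in V(H)}\vote_w(y_w,x)
\]
from both sides.

Put $q_w(y)=\lambda_w-\vote_w(y,y_w)$. Then $q_w(\bot)\ge0$. Also $q_a(b)+q_b(a)\ge0$ for every edge $(a,b)$ of $H$. For an edge of $N$ the sum is $0$. For any other edge, the stability of $N^*$ gives (\ref{eq:cover}), and (\ref{eq:score}) shows that $q$ is at least the score at both ends.

If $M$ is in the support of $x$, then $M\setminus F^+$ is a matching of $H$, so $\sum_{w\in V(H)}q_w(M(w))\ge0$. Take expectations. The levels cancel along the edges of $N$, and we get
\[
T\ge-\sum_{w\in Z}\lambda_w .
\]
On the other hand, applying (\ref{eq:wit}) to the edges of $N$ and to the vertices of $H$ unmatched in $N^*$ gives
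\[
\alpha(V(H))-T=\sum_{w\in V(H)}r_w(y_w)\ge\sum_{w\in Z}r_w(y_w).
\]
Adding the two inequalities, we obtain $\alpha(V(H))\ge\sum_{w\in Z}(r_w(y_w)-\lambda_w)\ge\delta|Z|$. \qed
\end{proof}

It remains to round $\alpha$ on the endpoints of the forced edges.

\begin{lemma}\label{lem:round}
From $x$ and $\alpha$ we can find in polynomial time a $0$-solution and a $1$-solution whose costs satisfy $c_0+c_1\le2k+12\,\alpha(V)$. If $\alpha(V)=0$, both solutions are simple.
\end{lemma}

\begin{proof}
For $t\in[0,1]$ and a forced edge $(u,v)$ with $u\in A$, put
\[
n_u=\lfloor\alpha_u+t\rfloor,\qquad n_v=\lceil\alpha_v-t\rceil .
\]
Since $x$ always contains $(u,v)$, condition (\ref{eq:wit}) gives $\alpha_u+\alpha_v\ge0$. Hence $n_u+n_v=\lfloor\alpha_u+t\rfloor-\lfloor-\alpha_v+t\rfloor$ is nonnegative. Its integral over $t\in[0,1]$ is $\alpha_u+\alpha_v$. The interval $[\delta,1-\delta]$ has length $1/6$, so it contains a $t$ with $n(U)\le6\alpha(U)$. We can find one, as $n(U)$ is a step function of $t$ with $O(k)$ steps. Fix this $t$. For all $w\in U$ we then have $n_w\ge\alpha_w-1+\delta$, and in particular $n_w\ge-1$.

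For each $p$, take $Z$ and $N$ from Lemma~\ref{lem:near}. For $w\in U$, let $\beta^p_w$ be the member of $\{n_w,n_w+1\}$ of parity $p$.

\smallskip
\noindent\emph{Edges that meet $U$.} For $w\in U$ and any neighbor $y$,
\[
s_w(y)=r_w(y)+\beta^p_w-\alpha_w\ge\hat r_w(y)-1+\delta .
\]
Together with (\ref{eq:hat}) and (\ref{eq:near}), this gives $s_a(b)+s_b(a)>-2$ for every edge with one or both ends in $U$. The sum is even, so it is nonnegative. Thus we have a $p$-solution.

\smallskip
\noindent\emph{Forbidden edges.} For $(a,b)\in F^-$, inequalities (\ref{eq:hat}) and (\ref{eq:near}) give $s_a(b)+s_b(a)>-2-2\delta$. So the deficit is $0$ or $2$. If it is $2$, then
\[
\hat r_a(b)-1-\delta\;<\;s_a(b)\;=\;-2-s_b(a)\;<\;\hat r_a(b)-1+\delta .
\]
This interval does not depend on $p$ and contains at most one integer. As $s_a(b)$ has the parity of $p+1$, the deficit is positive for at most one value of $p$.

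\smallskip
\noindent\emph{The total cost.} We have $\beta^0_w+\beta^1_w=2n_w+1$ and $|U|=2|F^+|$. Therefore
\[
c_0+c_1\le 12\,\alpha(U)+2|F^+|+2|F^-|+\frac{2+3}{\delta}\,\alpha(V(H))=2k+12\,\alpha(V).
\]

Finally, let $\alpha(V)=0$. By Lemma~\ref{lem:dual}(ii), $\alpha$ has nonnegative sum on $V(H)$ and on each forced edge, so all these sums vanish. Then $Z=\emptyset$ for both $p$, and $\alpha_w\in[-1,1]$ on $U$. Hence $n_w\in\{-1,0,1\}$ and $\beta^p_w\in\{-p,2-p\}$. \qed
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}.}
A popular mixed matching has a witness of total $0$, by Lemma~\ref{lem:dual}. Lemma~\ref{lem:round} gives two simple solutions with $c_0+c_1\le2k$. Let $S$ and $D$ be their matchings and apply Lemma~\ref{lem:cost}. The smaller cost is an even integer that is at most $k$, so it is at most $2\lfloor k/2\rfloor$. \qed

\subsubsection{Proof of Theorem~\ref{thm:robust}.}
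Each $\vote_w(y,x)$ is an affine function of the edge probabilities $x_e$. For obeying mixed matchings, these range over the face of the bipartite matching polytope on which $x_e=1$ for $e\in F^+$ and $x_e=0$ for $e\in F^-$. Minimizing $\alpha(V)$ over this face subject to (\ref{eq:wit}) is a linear program of polynomial size in $(x,\alpha)$, and its value is $\gamma$. Apply Lemma~\ref{lem:round} to an optimal pair. The cheaper of the two solutions has cost at most $k+6\gamma$, and Lemma~\ref{lem:cost} completes the proof. \qed

\section{The prescribed edges problem}\label{sec:alg}

The algorithm for Theorem~\ref{thm:alg} does not need a linear program.
\begin{enumerate}
\item For $p=0$ and $p=1$, find a simple $p$-solution of least cost, if one exists.
\item If one of these has cost at most $k$, return its matching $F^+\cup N$.
\item Otherwise report that no popular mixed matching obeys the prescription.
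\end{enumerate}

\paragraph{Running time.}
We use the following facts about rotations~\cite[Chapters 2 and 3]{GI}. For a marriage instance of size $O(m)$, one can build in $O(m)$ time an acyclic digraph of size $O(m)$ whose nodes are called rotations. The sets $I$ of rotations that are closed under taking predecessors correspond bijectively to the stable matchings, and the matching can be recovered from $I$ in $O(m)$ time. The rotations that change the partner of a given vertex form a chain, and its partner is determined by which of them lie in $I$. Each rotation moves men down their lists and women up theirs.

To apply this to $H_1$, we remove the parallel edges as in~\cite{CK}. Replace each man $a$ by men $a_0,a_1$ and a dummy woman $d(a)$, who prefers $a_0$ to $a_1$. The man $a_0$ gets the copies that $a$ ranks at level $1$, followed by $d(a)$. The man $a_1$ gets $d(a)$, followed by the copies at level $-1$. In a stable matching, $d(a)$ is matched to $a_1$ if $a_0$ has a real partner, and to $a_0$ otherwise. When the dummies are matched in this way, no dummy edge blocks, and $a_0$ or $a_1$ prefers one of his copies to his assignment exactly when $a$ does. So deleting the dummy edges is a bijection onto the stable matchings of $H_1$. For an outer neighbor $y$, the comparison of $a$'s position with $(y,1)$ is a threshold condition on the partner of $a_0$. The comparison with $(y,-1)$ is a threshold condition on the partner of $a_1$.

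We obtain the following property for both values of $p$. Here $a$ is a man of $H$, $b$ is a woman of $H$, $y$ is an outer neighbor of the vertex in question, and $j$ is an integer.
\begin{itemize}
\item[$(*)$] Each statement ``$s_a(y)\le j$'' or ``$s_b(y)\ge j$'' is always true, always false, or equivalent to the membership of one particular node in $I$.
\end{itemize}
These nodes can be tabulated by scanning each preference list once per level.

Add a node for each $u\in U$. For a man, membership in $I$ will mean $\beta_u=-p$, and for a woman it will mean $\beta_u=2-p$. Then $(*)$ also holds for the vertices of $U$ and all their neighbors. Finally add a source, which is always in $I$, and a sink, which never is. These represent the true and the false statements.

For an edge $(a,b)$ outside $H$, let $e_j(a,b)$ be an arc from the node for ``$s_a(b)\le-j$'' to the node for ``$s_b(a)\ge j$''. It leaves $I$ exactly when
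\begin{equation}\label{eq:cut}
s_b(a)<j\le-s_a(b).
\end{equation}
Form a network with the following arcs:
\begin{itemize}
\item the arcs of the rotation digraph, directed towards predecessors, with infinite capacity;
\item for each edge $(a,b)$ that meets $U$ and each $j\in\{-3,\dots,3\}$, the arc $e_j(a,b)$ with infinite capacity;
\item for each $(a,b)\in F^-$ and each $\lambda\in L_p$, the arc $e_{\lambda+1}(a,b)$ with capacity $1$;
\item an arc of capacity $1$ from the source to each man of $U$, and from each woman of $U$ to the sink.
\end{itemize}
All scores lie in $[-3,3]$. So by (\ref{eq:cut}), the cuts of finite capacity correspond exactly to the simple $p$-solutions. The number of cut arcs belonging to a forbidden edge is half its deficit. The unit arc of $u\in U$ is cut exactly when $\beta_u=2-p$. Hence a cut of finite capacity $\kappa$ gives a solution of cost $2\kappa-p|U|$.

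The network has size $O(m)$, and its finite capacities add up to at most $2k$. After at most $2k+1$ augmentations of a flow, we have a minimum cut or know that no finite cut exists. Step~1 therefore takes $O(km)$ time.

\paragraph{Correctness.}
By Lemma~\ref{lem:cost}, the cost in Step~2 is even and bounds the margin. So a returned matching has margin at most $2\lfloor k/2\rfloor$. If a popular mixed matching obeys the prescription, then Lemma~\ref{lem:round} gives a simple solution of cost at most $k$, and Step~3 is not reached. This proves Theorem~\ref{thm:alg}. \qed

\medskip
Cseh and Kavitha also asked for a largest popular matching containing a given edge. The solution for $p=1$ answers a relaxed form of this question.

\begin{corollary}
If a popular matching obeys a prescription of size $k$, then in $O(km)$ time we can find an obeying matching of margin at most $2k$ that is at least as large as every obeying popular matching.
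\end{corollary}

\begin{proof}
A cheapest simple $1$-solution has cost at most $2k$, and its matching $N$ is dominant in $H$. If $M$ is popular and obeys the prescription, then $M\setminus F^+$ is popular in $H$. Since $N$ wins against every larger matching of $H$, we have $|M\setminus F^+|\le|N|$. \qed
\end{proof}

\section{Optimality of the bound}\label{sec:lower}

We first prove Theorem~\ref{thm:lower} for $k=2$. Consider formulas $\Phi$ in variables $z_0,\dots,z_n$ whose clauses have the form
\[
z_i\vee\neg z_j\vee z_{i'}\vee\neg z_{j'},
\]
with repeated indices allowed. Call $\Phi$ \emph{good} if it has a satisfying assignment with $z_0$ false and $z_1$ true.

Deciding this is NP-hard. Given a 3-CNF formula, introduce $z_0,z_1$ and one variable for each literal. For each pair $y,\bar y$ of complementary literals, add the clauses $y\vee\neg z_1\vee\bar y\vee\neg z_1$ and $z_0\vee\neg y\vee z_0\vee\neg\bar y$. These say that exactly one of $y,\bar y$ is true. Then replace each clause $y_1\vee y_2\vee y_3$ by $y_1\vee\neg\bar y_3\vee y_2\vee\neg\bar y_3$.

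\paragraph{Squares.}
A \emph{square} has men $a,a'$ and women $b,b'$ with the preferences
\[
a:\ b\succ b',\qquad a':\ b'\succ b,\qquad b:\ a'\succ a,\qquad b':\ a\succ a'.
\]
Any further neighbor is placed in the \emph{top}, \emph{middle} or \emph{bottom} slot of a list, that is, above, between or below these two entries. The order within a slot is arbitrary. The square has two perfect matchings, $P=\{(a,b),(a',b')\}$ and $Q=\{(a,b'),(a',b)\}$.

Suppose that a matching contains $P$ or $Q$, and that an integral witness $\alpha$ has sum $0$ on the square. On each of the four edges the two votes add up to $0$. So (\ref{eq:wit}) forces
\[
\alpha_b=\alpha_{b'}=\ell,\qquad\alpha_a=\alpha_{a'}=-\ell\qquad\text{for some }\ell\in\{-1,0,1\}.
\]
Conversely, such values satisfy (\ref{eq:wit}) inside the square. Put $h=\ell-1$ for $P$ and $h=\ell+1$ for $Q$, and call $(\ell,h)$ the \emph{state} of the square. The states are thus the integer pairs with $|\ell|\le1$ and $|h-\ell|=1$. The reserves for further neighbors are as follows.
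\[
\begin{array}{l|ccc}
&\ \text{top}\ &\ \text{middle}\ &\ \text{bottom}\ \\\hline
\text{woman}\ &\ell-1&h&\ell+1\\
\text{man}&-\ell-1&-h&-\ell+1
\end{array}
\]
The pair $(0,0)$ is not a state. However, the uniform mixture of $P$ and $Q$ with $\alpha=0$ satisfies (\ref{eq:wit}) inside the square, and its reserves are those of the table with $\ell=h=0$.

\paragraph{Blocks.}
The \emph{block} of $\Phi$ has two squares $X_i,Y_i$ for each variable $z_i$, a square $C$ for each clause, one more square $W$, and a woman $o$. It is attached to two men $u,u'$ outside the block, called its \emph{anchors}. The table below lists the remaining edges. Rows 5--8 are present for each clause $C=z_i\vee\neg z_j\vee z_{i'}\vee\neg z_{j'}$, and rows 1--3, 9 and 11 for each variable $z_i$.

The last column gives the inequality (\ref{eq:wit}) for the edge under three assumptions: $o$ is unmatched with $\alpha_o=0$, the reserve of $u$ is $-1$ on all edges into the block, and that of $u'$ is $0$.

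\begin{center}
\begin{tabular}{r|ll|ll|l}
&\ man&slot&\ woman&slot&\ inequality\\\hline
1\ &\ $a(X_i)$&bottom&\ $b(Y_i)$&top&\ $\ell(X_i)\le\ell(Y_i)$\\
2\ &\ $a'(X_i)$\ \ &middle&\ $b'(Y_i)$&middle&\ $h(X_i)\le h(Y_i)$\\
3\ &\ $a'(Y_i)$&middle&\ $b(W)$&bottom\ &\ $h(Y_i)\le\ell(W)+1$\\
4\ &\ $a(W)$&bottom\ &\ $o$&&\ $\ell(W)\le0$\\\hline
5\ &\ $a'(X_i)$&middle&\ $b(C)$&bottom&\ $h(X_i)-1\le\ell(C)$\\
6\ &\ $a(X_j)$&bottom&\ $b'(C)$&middle&\ $\ell(X_j)-1\le h(C)$\\
7\ &\ $a(C)$&bottom&\ $b(Y_{i'})$&top&\ $\ell(C)\le\ell(Y_{i'})$\\
8\ &\ $a'(C)$&middle&\ $b'(Y_{j'})$&middle&\ $h(C)\le h(Y_{j'})$\\\hline
9\ &\ $u$&&\ $b(X_i)$&bottom&\ $\ell(X_i)\ge0$\\
10\ &\ $u$&&\ $b'(X_0)$&middle&\ $h(X_0)\ge1$\\
11\ &\ $u'$&&\ $b'(X_i)$&middle&\ $h(X_i)\ge0$\\
12\ &\ $u'$&&\ $b(X_1)$&top&\ $\ell(X_1)\ge1$\\
13\ &\ $u'$&&\ all others\ \ &bottom&\ $\ell\ge-1$
\end{tabular}
\end{center}
Row 13 joins $u'$ to every woman of a square who does not appear in row 11 or 12. So $u'$ is adjacent to all women of all squares.

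\paragraph{The instance.}
The two forced edges of $G_\Phi$ are $(u,v)$ and $(u',v')$. There is a block $K$ with anchors $u,u'$. There is also a mirror image $K'$ of the block, with men and women exchanged, in which $v$ plays the role of $u$ and $v'$ that of $u'$. The vertices $u,v,u'$ rank all their neighbors in the blocks above their forced partners, while $v'$ ranks $u'$ first.

We give each of $u$ and $v$ two further neighbors of degree one, ranked below the forced partner. Finally, for $j=1,2$ we add a path $u',w_j,w'_j$, where $u'$ prefers $w_j$ to $v'$, and $w_j$ prefers $u'$ to $w'_j$.

\begin{lemma}\label{lem:yes}
For every $\Phi$, some popular mixed matching of $G_\Phi$ obeys the prescription. If $\Phi$ is good, then some popular matching does.
\end{lemma}

\begin{proof}
Take the forced edges and the edges between $w_j$ and $w'_j$. Leave unmatched the woman $o$, her mirror image, and the four degree-one neighbors of $u$ and $v$, and give them the value $0$. Put
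\[
\alpha_u=\alpha_v=0,\qquad\alpha_{u'}=\alpha_{w_j}=1,\qquad\alpha_{v'}=\alpha_{w'_j}=-1 .
\]
Condition (\ref{eq:wit}) holds outside the blocks. On edges into the blocks, $u$ and $v$ have reserve $-1$, while $u'$ and $v'$ have reserve $0$. It remains to satisfy rows 1--13, which we do in the same way in both blocks.

Fix an assignment with $z_0$ false and $z_1$ true. Give $X_i$ and $Y_i$ the state $(1,0)$ if $z_i$ is true, and $(0,1)$ if it is false. Give $W$ the state $(0,1)$. All rows except 5--8 now hold. Those four rows hold if every clause square gets the uniform mixture with $\ell=h=0$. This gives an obeying mixed matching with a witness of total $0$.

If the assignment satisfies $\Phi$, we can instead give each clause square a state. We use $(-1,0)$ if $z_i$ is true, $(0,-1)$ if $z_j$ is false, $(1,0)$ if $z_{i'}$ is true, or $(0,1)$ if $z_{j'}$ is false. Rows 5--8 hold in each case, and we obtain a popular matching. \qed
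\end{proof}

\begin{lemma}\label{lem:no}
If an obeying matching $M$ of $G_\Phi$ has $\mu(M)\le1$, then $\Phi$ is good.
\end{lemma}

\begin{proof}
Let $\alpha$ be an integral witness of $M$ with $\alpha(V)\le1$. Partition $V$ into the two forced edges, the two blocks, the two pairs $\{w_j,w'_j\}$, and the four single degree-one neighbors of $u$ and $v$. No edge of $M$ joins different parts. By Lemma~\ref{lem:dual}(ii), every part has nonnegative sum, and so at most one part has positive sum.

Some degree-one neighbor of $u$ therefore has value $0$, and its edge gives $\alpha_u\ge0$. Likewise $\alpha_v\ge0$. Some pair $\{w_j,w'_j\}$ has sum $0$, so $\alpha_{w_j}\le1$. The edge $(u',w_j)$ blocks $M$, and hence $\alpha_{u'}\ge1$. Also $\alpha_{v'}\ge-1$. Thus all six terms in
\[
\bigl[\alpha_u+(\alpha_{u'}-1)+\alpha(K)\bigr]+\bigl[\alpha_v+(\alpha_{v'}+1)+\alpha(K')\bigr]\le1
\]
are nonnegative integers, and one of the two brackets vanishes. The corresponding block has sum $0$, and its anchors have reserves $-1$ and $0$ on the edges into it. Only these facts are used below, so we may assume that this block is $K$.

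Since $\alpha(K)=0$, every unmatched vertex of $K$ has value $0$, and every edge of $M$ in $K$ has sum $0$. An unmatched woman of a square would have reserve $-1$ for $u'$, violating (\ref{eq:wit}). So all women of squares are matched, necessarily to men of squares.

Order the squares with the $X_i$ first, then the clause squares, then the $Y_i$, and then $W$. Every edge between squares joins a man of an earlier square to a woman of a later one. By induction along this order, every square is matched within itself, and $o$ is unmatched. Thus every square has a state, and rows 1--13 hold.

Rows 1--4, 9 and 11 give
\[
0\le\ell(X_i)\le\ell(Y_i)\le1,\qquad 0\le h(X_i)\le h(Y_i)\le1 .
\]
So $X_i$ and $Y_i$ have the same state, either $(1,0)$ or $(0,1)$. Make $z_i$ true in the first case and false in the second. By rows 10 and 12, $z_0$ is false and $z_1$ is true. If a clause $C$ were violated, rows 5--8 would give $\ell(C)=h(C)=0$, which is not a state. Hence $\Phi$ is good. \qed
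\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}.}
Take $\lfloor k/2\rfloor$ disjoint copies of $G_\Phi$, and add an isolated forced edge if $k$ is odd. The margin is additive over connected components. If $\Phi$ is good, a popular matching obeys the prescription by Lemma~\ref{lem:yes}. Otherwise every obeying matching has margin at least $2\lfloor k/2\rfloor$ by Lemma~\ref{lem:no}. This proves (b). For (a), take a formula that is not good, such as $z_0\vee\neg z_1\vee z_0\vee\neg z_1$, and use the first statement of Lemma~\ref{lem:yes}. \qed

\subsubsection{Conclusions and open problems.}
When a popular matching obeys a prescription of size $k$, the best margin that a polynomial time algorithm can guarantee is exactly $2\lfloor k/2\rfloor$, unless $\mathrm{P}=\mathrm{NP}$. We do not know the best coefficient of $\gamma$ in Theorem~\ref{thm:robust}. We also do not know whether the margin of Theorem~\ref{thm:alg} can be achieved efficiently together with the ratio $2$ of~\cite{FK}.

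\end{document}
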